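\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\calT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Optimal Timed Commitment Outsourcing with Regular Solvers and
Linear Speed: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Timed Commitment Outsourcing: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
Timed commitments keep the bids of a blockchain auction sealed, but opening them
takes costly computation. Li, Tang, Chen, Deng and Xiao buy this computation
through a competition among solvers. Their main theorem assumes i.i.d.\
$n$-maximum-payment-regular solver types and a linear cost-speed function whose
intercept is not too large, and it charges the whole prize to the auctioneer. It
states that a winner-takes-all competition with an explicit prize and due time
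maximizes revenue among rank-based, payment-proportional rules. Their proof
depends on the equilibrium uniqueness theorem of Chawla and Hartline.

We give a short, self-contained proof. One deviation, made at the type where two
solvers' utilities differ most, shows that all solvers have the same utility
function whenever better ranks receive weakly larger shares. This is all that
the usual virtual value calculation needs. For such shares, the revenue bound
holds in every Bayes--Nash equilibrium, pure or mixed. For arbitrary
non-negative shares, it holds in every symmetric equilibrium, which is where Li
et al.\ evaluate revenue.
\end{abstract}

\section{Introduction}

A sealed-bid auction, such as the second-price auction of
Vickrey~\cite{vickrey}, needs bids that stay hidden during bidding and are
certain to be revealed afterwards. On a blockchain, timed commitments provide
both guarantees~\cite{riggs}, since anyone can open a commitment by a long
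sequential computation. Li et al.~\cite{li} proposed a market in which solvers
race to perform this computation for a part of the proceeds. A larger prize buys
a faster opening and leaves less for the auctioneer, who maximizes revenue per
unit of time. Their main result~\cite[Theorem~3]{li} identifies the best
rank-based, payment-proportional competition for regular solver types and a
linear cost-speed function.

The existing proof has two parts. The first shows that all solvers use the same
strategy. It translates the competition into an all-pay auction and invokes a
theorem of Chawla and Hartline~\cite{unique}. That theorem is proved by reducing
to two-agent auctions with separate allocations for winning, tying and losing,
and then analyzing the intervals on which two strategies differ. The second part
optimizes over symmetric equilibria by a brief calculation due to Chawla,
Hartline and Sivan~\cite{contests}. Most of the difficulty therefore lies in the
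imported first part, which raises a question:

\emph{Can the optimal competition be found without a separate theory of
asymmetric equilibria?}

We show that it can. Our contributions are as follows.
\begin{itemize}
\item[1.] We prove that, if better ranks receive weakly larger shares, all
solvers have the same utility function in every equilibrium
(Lemma~\ref{lem:equal}). The proof examines one type and one deviation. It needs
no reduction to two agents, no crossing intervals, and no case analysis of ties
or jumps in the strategies.

\item[2.] We derive the theorem of Li et al.\ from this lemma, under their
assumptions and with their prize and due time (Theorem~\ref{thm:main}). This
includes existence and uniqueness of the equilibrium of the optimal competition.
The only outside facts used are from elementary real analysis.
\end{itemize}

The simplification comes from Lemma~\ref{lem:equal}. The virtual value
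calculation is that of~\cite{contests}, and the best-response check and the
choice of prize follow~\cite{li}; we prove all three in full. For shares that
are not ordered by rank, we evaluate revenue at symmetric equilibria, as the
proof in~\cite{li} does. Section~\ref{sec:unordered} explains this point, and
Appendix~\ref{app:related} discusses other related work.

\section{Model}

We use the economic model of~\cite{li}. Its cryptographic layer matters here
only because it hides the bids from the solvers.

\subsection{The Timed Commitment Auction}

\noindent\textbf{Bidder.}
The bidders have values $\vec v$ and bid truthfully in a fixed second-price
auction with a reserve. As in~\cite{li}, $v_{(2)}$ denotes the price paid. We
write $W=\E[v_{(2)}]$ and assume $0<W<\infty$.

\smallskip
\noindent\textbf{Solver.}
There are $n$ solvers. Solver $j$ has a private discount ability, or type,
$l_j\in[1,\bar l]$. The types are independent of one another and of $\vec v$,
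and each has distribution $F$ with a positive density $f$. Without seeing
$\vec v$, solver $j$ chooses a computation cost $c_j\ge0$. It spends
$\calT c_j/l_j$ and finishes at time $\calT/\kappa(c_j)$, where $\calT>0$ is the
difficulty of the commitment and $\calT/0=\infty$. The cost-speed function is
$\kappa(c)=\beta c+\gamma$ with $\beta>0$. Speeds are non-negative, so
$\gamma\ge0$.

\smallskip
\noindent\textbf{Auctioneer.}
The auctioneer chooses a rank-based, payment-proportional rule for paying the
solvers~\cite[Appendix~D]{li}. We call such a rule a competition.

\begin{definition}[Competition]
A competition consists of a prize $V(\vec v)\ge0$ with finite mean $A$, shares
$y_1,\dots,y_n\ge0$ that sum to one, and a due time $t_d\in(0,\infty]$. Solvers
are ranked by finishing time, with ties broken uniformly at random. Solver $j$
is paid $V(\vec v)\,x_j$, where $x_j=y_k$ if it has rank $k$ and finishes by
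$t_d$, and $x_j=0$ if it is late. The shares are \emph{ordered} if
$y_1\ge\dots\ge y_n$. The competition is \emph{winner-takes-all} if $y_1=1$.
\end{definition}

\begin{definition}[Auctioneer Revenue]
\label{def:revenue}
The expected revenue per unit of time is
\begin{equation}
R=\E\Big[\big(v_{(2)}-V(\vec v)\big)\frac{\kappa(\max_j c_j)}{\calT}\Big]
 =\frac{(W-A)\big(\beta\,\E[\max_j c_j]+\gamma\big)}{\calT}.
\label{eq:revenue}
\end{equation}
\end{definition}

The second equality holds by independence. This is the objective maximized
in~\cite[Appendix~E.4]{li}. It charges the whole prize to the auctioneer, even
when a late solver forfeits its share.

\subsection{Incentive Properties}

In a Bayes--Nash equilibrium (BNE), every type of every solver chooses a best
response, or randomizes among best responses. We identify strategies that agree
for almost every type. A BNE is \emph{symmetric} if all solvers use the same
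strategy.

If $A=0$, every solver chooses $c_j=0$. If $A>0$, we call $e_j=\calT c_j/A$ the
\emph{effort} of solver $j$. Measured in units of $A$, its utility is
$x_j-e_j/l_j$. The due time becomes a threshold $\rho\ge0$: a solver is on time
exactly when its effort is at least $\rho$. Statements about efforts always
assume $A>0$.

Given a BNE, let $X_j(e)$ be the expected share of solver $j$ when it chooses
effort $e$ and the others follow their strategies. Define
\[
u_j(l)=\sup_{e\ge0}\Big(X_j(e)-\frac el\Big),\qquad
U_j(l)=l\,u_j(l)=\sup_{e\ge0}\big(lX_j(e)-e\big).
\]
An effort is \emph{optimal for $j$ at $l$} if it attains these suprema. The
function $U_j$ is non-negative because $e=0$ is allowed. It is $1$-Lipschitz
because it is a supremum of affine functions with slopes in $[0,1]$. In
particular, $u_j$ is continuous.

\section{Revenue-Optimal Mechanisms}

By~\eqref{eq:revenue}, the shares and the due time affect revenue only through
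the expected maximum effort. We first find the largest value of this quantity,
and then choose the prize.

\subsection{Equilibrium Analysis}

\begin{definition}[$n$-maximum-payment-regular~\cite{contests,li}]
Let
\[
\psi_n(z)=zF(z)^{n-1}-\frac{1-F(z)^n}{nf(z)}.
\]
The distribution $F$ is $n$-maximum-payment-regular if there is a point
$r\in[1,\bar l]$, written $\psi_n^{-1}(0)$, such that $\psi_n$ is non-positive
below $r$, and is non-negative and non-decreasing above $r$.
\end{definition}

For such an $F$, let $l_{(1)}=\max_j l_j$ and put
\[
\overline x(l)=F(l)^{n-1}\mathbf 1_{\{l\ge r\}},\qquad
M=n\,\E_{l\sim F}[\psi_n(l)\overline x(l)]
 =\E\big[\psi_n(l_{(1)})\mathbf 1_{\{l_{(1)}\ge r\}}\big].
\]
Since $nf\psi_n$ is the derivative of $-z(1-F(z)^n)$, we have
$\E_{l\sim F}[\psi_n(l)]=1/n>0$. Hence $r<\bar l$ and $M>0$.

The first lemma takes the place of the theorem of Chawla and Hartline. It does
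not use regularity.

\begin{lemma}[Equal utilities]
\label{lem:equal}
If the shares are ordered, then $u_1=\dots=u_n$ in every BNE.
\end{lemma}

The idea is to consider the largest type $l$ at which $u_i-u_j$ is maximal, and
an effort $e$ that is optimal for $i$ at $l$. Solver $j$ exceeds $e$ whenever
its type is above $l$, while solver $i$ never exceeds $e$ when its type is below
$l$. At effort $e$, then, $j$ has the weaker rival, and it can match $i$'s
utility by choosing slightly more than $e$. Appendix~\ref{app:equal} gives the
proof.

Equal utilities are enough for the virtual value calculation
of~\cite{contests}.

\begin{lemma}[Effort bound]
\label{lem:bound}
Let $F$ be $n$-maximum-payment-regular, and consider a BNE of any competition
in which $U_1=\dots=U_n=U$. For almost every $l$, each solver of type $l$ has
expected share $U'(l)$ and chooses the effort $s(l)=lU'(l)-U(l)$. The function
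$s$ is non-decreasing on these types, and
\begin{equation}
\E[\max_j e_j]=n\,\E_{l\sim F}[\psi_n(l)U'(l)]-U(1)\le M.
\label{eq:bound}
\end{equation}
\end{lemma}

The bound is attained by a winner-takes-all competition.

\begin{theorem}
\label{thm:bne}
Let $F$ be $n$-maximum-payment-regular. The winner-takes-all competition with
$A>0$ and threshold $\rho=rF(r)^{n-1}$ has a unique BNE. In it, every solver
uses the strategy
\[
s^*(l)=l\,\overline x(l)-\int_1^l\overline x(z)\,dz,
\]
and $\E[\max_j e_j]=M$.
\end{theorem}

Lemma~\ref{lem:bound} and Theorem~\ref{thm:bne} are proved in
Appendices~\ref{app:bound} and~\ref{app:bne}.

\subsection{Mechanism Optimality}

We now state the theorem of Li et al., with the equilibria made explicit.

\begin{theorem}
\label{thm:main}
Let $F$ be $n$-maximum-payment-regular, and let $\kappa(c)=\beta c+\gamma$ with
$\beta>0$ and $0\le\gamma\le\beta MW/\calT$. Measure revenue as in
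Definition~\ref{def:revenue}, and put
\[
R^*=\frac{(\beta MW+\gamma\calT)^2}{4\beta M\calT^2}.
\]
\begin{itemize}
\item[(a)] Every competition has revenue at most $R^*$ in each of its symmetric
BNE. If its shares are ordered, the same holds in every BNE.
\item[(b)] Consider the winner-takes-all competition with
\[
V(\vec v)=\frac{v_{(2)}}2-\frac{\gamma\calT v_{(2)}}{2\beta MW},\qquad
t_d=\frac{\calT}{\kappa\big(c(\psi_n^{-1}(0))\big)},
\]
where $c(l)=\E[V(\vec v)]\,s^*(l)/\calT$. It has a unique BNE, in which a solver
of type $l$ chooses the cost $c(l)$, and its revenue is $R^*$.
\end{itemize}
\end{theorem}

Given the results above, it remains to maximize a quadratic in $A$. This is done
in Appendix~\ref{app:main}.

\subsection{Multiple Equilibria under Unordered Shares}
\label{sec:unordered}

Li et al.\ evaluate each competition at a symmetric equilibrium, which they take
to be its only one~\cite[Theorem~2]{li}. A unique BNE is indeed symmetric,
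because permuting the solvers maps equilibria to equilibria. Thus
Theorem~\ref{thm:main} contains every comparison made
in~\cite[Theorem~3]{li}.

Uniqueness itself can fail when the shares are not ordered. Take $n=3$, shares
$(0,1,0)$, types uniform on $[1,1.1]$, and $\rho=0.4$. Let two solvers always
choose effort $0.4$, and let the third always choose $0$. Each of the first two
has utility $1/2-0.4/l>0$, and would receive no share at any other effort. The
third can receive a share only at effort $0.4$, where its utility would be
$1/3-0.4/l<0$. This is an asymmetric BNE. Neither the proof in~\cite{li} nor
ours bounds revenue at asymmetric equilibria under unordered shares.

\section{Conclusion and Future Directions}

We gave a self-contained proof of the optimality theorem of Li et al.\ for
regular solver types and a linear cost-speed function. The appeal to a general
uniqueness theorem is replaced by one deviation, which shows that ordered shares
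give all solvers the same utility function.

Two questions remain. One is whether the bound $R^*$ also holds at asymmetric
equilibria under unordered shares. The other is which competition is optimal
when forfeited shares return to the auctioneer, which changes the
objective~\eqref{eq:revenue}.

\begin{thebibliography}{99}

\bibitem{amann}
Amann, E., Leininger, W.: Asymmetric all-pay auctions with incomplete
information: the two-player case. Games and Economic Behavior \textbf{14}(1),
1--18 (1996)

\bibitem{baye}
Baye, M.R., Kovenock, D., de~Vries, C.G.: The all-pay auction with complete
information. Economic Theory \textbf{8}, 291--305 (1996)

\bibitem{unique}
Chawla, S., Hartline, J.D.: Auctions with unique equilibria. In: ACM EC 2013,
pp. 181--196 (2013)

\bibitem{contests}
Chawla, S., Hartline, J.D., Sivan, B.: Optimal crowdsourcing contests. In: SODA
2012, pp. 856--868 (2012). Numbering follows arXiv:1111.2893

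\bibitem{parallel}
Deng, X., Li, N., Li, W., Qi, Q.: Optimal prize design in parallel rank-order
contests. arXiv:2505.08342 (2025)

\bibitem{ding}
Ding, Y.: An explicit solution for the two-bidder all-pay auction with arbitrary
type distributions. arXiv:2609.14041 (2026)

\bibitem{hartline}
Hartline, J.D.: Mechanism Design and Approximation, Chapter~2. Book manuscript

\bibitem{kirkegaard}
Kirkegaard, R.: A simple approach to analyzing asymmetric first price auctions.
Working paper, Brock University (2006)

\bibitem{lebrun}
Lebrun, B.: Uniqueness of the equilibrium in first-price auctions. Games and
Economic Behavior \textbf{55}(1), 131--151 (2006)

\bibitem{li}
Li, J., Tang, Y.B., Chen, J., Deng, X., Xiao, B.: Sealed-bid auctions on
blockchain with timed commitment outsourcing. arXiv:2410.10607 (2024).
Numbering follows the revised version

\bibitem{maskin}
Maskin, E., Riley, J.: Uniqueness of equilibrium in sealed high-bid auctions.
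Games and Economic Behavior \textbf{45}, 395--409 (2003)

\bibitem{envelope}
Milgrom, P., Segal, I.: Envelope theorems for arbitrary choice sets.
Econometrica \textbf{70}(2), 583--601 (2002)

\bibitem{prizes}
Moldovanu, B., Sela, A.: The optimal allocation of prizes in contests. American
Economic Review \textbf{91}(3), 542--558 (2001)

\bibitem{myerson}
Myerson, R.B.: Optimal auction design. Mathematics of Operations Research
\textbf{6}(1), 58--73 (1981)

\bibitem{riggs}
Tyagi, N., Arun, A., Freitag, C., Wahby, R., Bonneau, J., Mazi\`eres, D.: Riggs:
decentralized sealed-bid auctions. In: ACM CCS 2023, pp. 1227--1241 (2023)

\bibitem{vickrey}
Vickrey, W.: Counterspeculation, auctions, and competitive sealed tenders. The
Journal of Finance \textbf{16}(1), 8--37 (1961)

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs of Lemmas and Theorems}

One inequality is used in both lemmas. Fix a BNE, solvers $i$ and $j$ (possibly
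equal), and types $l<z$. Let $e$ be optimal for $i$ at $l$, and let $e'$ be
optimal for $j$ at $z$. Solver $i$ could also choose $e$ at type $z$, so
$u_i(z)-u_i(l)\ge e\,(1/l-1/z)$. Solver $j$ could also choose $e'$ at type $l$,
so $u_j(z)-u_j(l)\le e'\,(1/l-1/z)$. Subtracting gives
\begin{equation}
(u_i-u_j)(z)-(u_i-u_j)(l)\ \ge\ (e-e')\Big(\frac1l-\frac1z\Big).
\label{eq:key}
\end{equation}
For $i=j$ this says $e\le e'$: each solver's effort is non-decreasing in its
type.

\subsection{Proof of Lemma~\ref{lem:equal}}
\label{app:equal}

\begin{proof}
Fix $i\ne j$. Let $l$ be the largest maximizer of the continuous function
$u_i-u_j$ on $[1,\bar l]$, and let $e$ be optimal for $i$ at $l$. Then:
\begin{itemize}
\item[(i)] every type of $i$ below $l$ chooses at most $e$, by monotonicity;
\item[(ii)] every type $z$ of $j$ above $l$ chooses more than $e$, because the
left side of~\eqref{eq:key} is negative.
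\end{itemize}

Let $\varepsilon>0$ and compare two plays. In the first, $i$ chooses $e$, and
$j$ follows its strategy with a type $z\sim F$. In the second, $j$ chooses
$e+\varepsilon$, and $i$ follows its strategy with the same type $z$. The other
solvers follow their strategies and choose the same efforts in both plays.

Almost surely $z\ne l$. If $i$ ties or beats $j$ in the second play, then $z>l$
by~(i), so $j$ strictly beats $i$ in the first play by~(ii). Any other solver
that ties or beats $j$ in the second play has effort above $e$, so it too
strictly beats $i$ in the first. Hence $j$'s rank in the second play is at least
as good as $i$'s rank in the first. Also, $e+\varepsilon$ is on time if $e$ is.
The shares are ordered and non-negative, so $X_j(e+\varepsilon)\ge X_i(e)$, and
therefore $u_j(l)\ge u_i(l)-\varepsilon/l$.

Letting $\varepsilon\to0$ shows that the maximum of $u_i-u_j$ is at most zero.
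Exchanging $i$ and $j$ gives $u_i=u_j$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bound}}
\label{app:bound}

\begin{proof}
Being Lipschitz, $U$ is differentiable almost everywhere and is the integral of
its derivative. Let $U$ be differentiable at $l\in(1,\bar l)$, and let $e$ be
optimal for a solver $j$ at $l$. We have $U(z)\ge zX_j(e)-e$ for all $z$, with
equality at $z=l$. Hence $X_j(e)=U'(l)$ and $e=lU'(l)-U(l)=s(l)$.

By~\eqref{eq:key}, $s$ is non-decreasing on these types, so
$\max_j e_j=s(l_{(1)})$ almost surely. The distribution function of $l_{(1)}$ is
$F^n$, so $\E[U(l_{(1)})]=U(1)+\int_1^{\bar l}U'(z)(1-F(z)^n)\,dz$. Therefore
\begin{align*}
\E[\max_j e_j]+U(1)
&=\int_1^{\bar l}U'(z)\Big(nzF(z)^{n-1}f(z)-\big(1-F(z)^n\big)\Big)dz\\
&=n\,\E_{l\sim F}[\psi_n(l)U'(l)]
 =\E\Big[\sum_{j=1}^n\psi_n(l_j)\,x_j\Big],
\end{align*}
where the last step uses $\E[x_j\mid l_j]=U'(l_j)$. The $x_j$ are non-negative
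and sum to at most one. By regularity, the last sum is thus almost surely at
most $\psi_n(l_{(1)})\mathbf 1_{\{l_{(1)}\ge r\}}$, whose mean is $M$. Since
$U(1)\ge0$, this proves~\eqref{eq:bound}.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bne}}
\label{app:bne}

\begin{proof}
\textbf{Existence.}
The strategy $s^*$ is zero below $r$. On $[r,\bar l]$ it equals
$\rho+\int_r^l z\,d\big(F(z)^{n-1}\big)$, which is continuous, and is strictly
increasing if $n\ge2$. Suppose that all rivals of a solver use $s^*$. For
$t\ge r$, the effort $s^*(t)$ then wins with probability $\overline x(t)$. At
type $l$, its utility multiplied by $l$ is
\[
l\,\overline x(t)-s^*(t)
=\int_1^t\overline x(z)\,dz+(l-t)\,\overline x(t)
\le\int_1^l\overline x(z)\,dz,
\]
because $\overline x$ is non-decreasing. The same bound holds for all other
efforts: those below $\rho$ receive no share, and those above $s^*(\bar l)$ are
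worse than $s^*(\bar l)$, which already wins with probability one. The effort
$s^*(l)$ attains the bound, both for $l\ge r$ and for $l<r$. So $s^*$ is a BNE.

\smallskip
\noindent\textbf{Uniqueness.}
Take any BNE. By Lemmas~\ref{lem:equal} and~\ref{lem:bound}, the solvers have a
common $U$ and use a common non-decreasing strategy $s$. Let $U$ be
differentiable at $l\in(1,\bar l)$. Recall that $\rho=rF(r)^{n-1}$, and note
that $zF(z)^{n-1}$ is strictly increasing in $z$.
\begin{itemize}
\item Suppose $s(l)\ge\rho$. A rival chooses exactly $s(l)$ with probability
zero. Otherwise all rivals would do so together with positive probability, and
an arbitrarily small increase in effort would raise the expected share by a
fixed amount. Hence $U'(l)=F(l)^{n-1}$ and $0\le U(l)\le lF(l)^{n-1}-\rho$. In
particular, $l\ge r$.
\item Suppose $s(l)<\rho$. Then the share is zero, so $U'(l)=U(l)=0$. Lower
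types are late as well, so the effort $\rho$ would win with probability at least
$F(l)^{n-1}$. Hence $0\ge lF(l)^{n-1}-\rho$, that is, $l\le r$.
\end{itemize}
It follows that $U'=\overline x$ almost everywhere. Letting $l\downarrow r$ in
the first case gives $U(r)=0$, so $U(l)=\int_1^l\overline x(z)\,dz$. Thus
$s=s^*$ almost everywhere, and the equality in~\eqref{eq:bound} gives
$\E[\max_j e_j]=M$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Put $g=\gamma\calT/(\beta M)$, so that $0\le g\le W$ and
$R^*=\beta M(W+g)^2/(4\calT^2)$.

(a) If $A>0$, all solvers have the same utility function. This is immediate in a
symmetric BNE, and it is Lemma~\ref{lem:equal} for ordered shares.
Lemma~\ref{lem:bound} then gives $\E[\max_j c_j]\le AM/\calT$, which also holds
when $A=0$. If $A>W$, then $R\le0\le R^*$ by~\eqref{eq:revenue}. Otherwise,
\begin{equation}
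R\le\frac{\beta M}{\calT^2}(W-A)(A+g)
=R^*-\frac{\beta M}{\calT^2}\Big(A-\frac{W-g}2\Big)^2\le R^*.
\label{eq:square}
\end{equation}

(b) The stated prize is $V(\vec v)=v_{(2)}(W-g)/(2W)\ge0$, and its mean is
$A=(W-g)/2$. If $A>0$, the stated due time corresponds to the threshold
$s^*(r)=rF(r)^{n-1}$. By Theorem~\ref{thm:bne}, the unique BNE has costs $c(l)$,
and $\E[\max_j c_j]=AM/\calT$. If $A=0$, the same conclusions hold because every
solver chooses cost zero. In both cases~\eqref{eq:square} holds with equality
throughout.\qed
\end{proof}

\section{Related Work}
\label{app:related}

\noindent\textbf{Optimal Contests.}
Moldovanu and Sela~\cite{prizes} study how to divide a prize so as to maximize
total effort. Chawla, Hartline and Sivan~\cite{contests} treat the maximum
effort by adapting the method of Myerson~\cite{myerson}. The function $\psi_n$,
the threshold $rF(r)^{n-1}$, and the calculation in Lemma~\ref{lem:bound} are
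theirs; see their Lemmas~2.4 and~4.2 and Theorem~4.3, which concern symmetric
equilibria. The step $X_j(e)=U'(l)$ is the standard envelope
argument~\cite{myerson,envelope}. Deng et al.~\cite{parallel} prove the
optimality of winner-takes-all prizes for a class of effort objectives in
parallel contests, with ordered prizes and symmetric equilibria. The outsourcing
model and the formulas of Theorem~\ref{thm:main} are due to Li et
al.~\cite{li}, and Theorem~\ref{thm:bne} recovers their equilibrium.

\smallskip
\noindent\textbf{Uniqueness of Equilibrium.}
The result closest to Lemma~\ref{lem:equal} is that of Chawla and
Hartline~\cite{unique}; see~\cite{hartline} for a textbook treatment of the
first-price case. The plan of comparing two agents' utilities while the other
agents are held fixed comes from their work. Their theorem also covers payment
formats other than all-pay, which ours does not. Uniqueness in first-price
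auctions is studied by Maskin and Riley~\cite{maskin} and Lebrun~\cite{lebrun}.
Two-bidder all-pay auctions are solved by Amann and Leininger~\cite{amann} and,
for arbitrary type distributions, by Ding~\cite{ding}.

\smallskip
\noindent\textbf{Comparing Payoffs.}
Kirkegaard~\cite{kirkegaard} analyzes asymmetric auctions through payoffs and
winning probabilities instead of bid functions. Slightly outbidding a rival is a
classical deviation in all-pay auctions~\cite{baye}, and~\eqref{eq:key} is the
usual revealed-preference inequality written for two solvers. Our addition is to
apply these tools at the largest maximizer of $u_i-u_j$, where a single
deviation settles the comparison.

\end{document}
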